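# A Direct Proof of the Stability Bound for Feature Extraction Based on Partial Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**—Features which covary with the labels on a training set are useful only if they continue to do so on new data. For feature extraction based on Partial Least Squares, Dhanjal, Gunn, and Shawe-Taylor obtained such a guarantee from Rademacher theory. We prove their theorem from first principles, with one convexity estimate followed by Markov's inequality. No symmetrization, complexity measure, or concentration theorem is used. The proof shows that the Rademacher term of the bound can be deleted and the remaining constant lowered from $3$ to $2\sqrt2$. A short additional argument shows that the original bound also holds for unbounded distributions, with the radius of the data measured on the training sample.

**Index Terms**—Kernel methods, feature extraction, partial least squares (PLS), statistical stability, concentration inequalities.

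## 1 Introduction

Supervised feature extraction chooses projection directions by looking at the labels. The training set therefore tends to overstate the quality of the resulting features, and one would like to know by how much.

Dhanjal, Gunn, and Shawe-Taylor [1] studied this question for a framework built on the deflation used in Partial Least Squares (PLS). The framework includes kernel PLS, kernel Principal Components Analysis (KPCA), and two sparse methods of their own. Their main theorem [1, Theorem 5.5] bounds the expected cumulative square covariance of the features from below by its training value, less a Rademacher term and a confidence term.

Here, we show that the confidence term is already large enough to cover the whole deviation. The cumulative square covariance is a linear function of a rank-one matrix formed from the example, and any two such matrices have a nonnegative inner product. Each one is therefore close enough to the mean that the usual argument for a bounded scalar sum, carried out for the norm of the matrix sum, gives the theorem with room to spare. The ingredients have precedents, which we credit in Section 2.3. Our contributions are the short self-contained proof that they yield and an extension to the sample radius.

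Section 2 recalls the framework, the bound, and related work. Section 3 contains the proof. Section 4 gives the extension, on which the main proof does not depend. We compare the available proofs in Section 5 and conclude in Section 6.

## 2 Feature Extraction and Stability

Let $S=\{(\mathbf x_i,y_i)\}_{i=1}^{\ell}$ be drawn independently from a distribution $\mathcal D$, and let $\hat{\mathbb E}$ denote the average over $S$. The kernel is $\kappa(\mathbf x,\mathbf z)=\langle\phi(\mathbf x),\phi(\mathbf z)\rangle$, where $\phi$ is a measurable map into a real separable Hilbert space. The data matrix $\mathbf X$ has rows $\phi(\mathbf x_i)'$, the kernel matrix is $\mathbf K=\mathbf X\mathbf X'$, and $\mathbf k=\mathbf X\phi(\mathbf x)$ for a test point $\mathbf x$. All matrix inner products and norms are Frobenius, or Hilbert–Schmidt in infinite dimension.

### 2.1 Kernel Feature Extraction

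The framework of [1] starts from $\mathbf K_1=\mathbf K$. For $j=1,\dots,k$, it chooses by any rule a vector $\boldsymbol\beta_j$ with $\boldsymbol\tau_j=\mathbf K_j\boldsymbol\beta_j\ne\mathbf 0$, and deflates:

$$\mathbf K_{j+1}=\left(\mathbf I-\frac{\boldsymbol\tau_j\boldsymbol\tau_j'}{\boldsymbol\tau_j'\boldsymbol\tau_j}\right)\mathbf K_j .$$

Let $\mathbf B$ and $\mathbf T$ have columns $\boldsymbol\beta_j$ and $\boldsymbol\tau_j$. The features of a test point are $\mathbf k'\mathbf A$, where $\mathbf A=\mathbf B((\mathbf T'\mathbf T)^{-1}\mathbf T'\mathbf K\mathbf B)^{-1}$, and their cumulative square covariance is

$$f(\mathbf x,y^2)=y^2\,\mathbf k'\mathbf A\mathbf A'\mathbf k .$$

For completeness, we check the formula for the training value of $f$. The columns of $\mathbf K_{j+1}$ lie in the column space of $\mathbf K_j$ and are orthogonal to $\boldsymbol\tau_j$, so the $\boldsymbol\tau_j$ are orthogonal and $\mathbf T'\mathbf T$ is invertible. The columns of $\mathbf K-\mathbf K_j$ lie in the span of $\boldsymbol\tau_1,\dots,\boldsymbol\tau_{j-1}$, so $\mathbf K\mathbf B=\mathbf T\mathbf N$ with $\mathbf N$ unit upper triangular. Hence $\mathbf A=\mathbf B\mathbf N^{-1}$ and $\mathbf K\mathbf A=\mathbf T$, which gives

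$$\hat{\mathbb E}[f]=\frac1\ell\operatorname{tr}(\mathbf T'\tilde{\mathbf Y}\mathbf T),\qquad \tilde{\mathbf Y}=\operatorname{diag}(y_1^2,\dots,y_\ell^2). \tag{1}$$

### 2.2 The Stability Bound

As in [1], associate with an example the matrix $\mathbf Q=y^2\phi(\mathbf x)\phi(\mathbf x)'$, whose norm is $\|y\phi(\mathbf x)\|^2$. Any two examples $(\mathbf x,y)$ and $(\tilde{\mathbf x},\tilde y)$ satisfy

$$\langle\mathbf Q,\tilde{\mathbf Q}\rangle=y^2\tilde y^2\kappa(\mathbf x,\tilde{\mathbf x})^2\ge0 . \tag{2}$$

Write $\mathbf Q_i$ for the matrix of the $i$th training example, and let $\hat{\mathbf K}_{ij}=\langle\mathbf Q_i,\mathbf Q_j\rangle$. The linear functions of norm at most $c$ form the class

$$\mathcal F_c=\{(\mathbf x,y^2)\mapsto\langle\mathbf M,\mathbf Q\rangle:\|\mathbf M\|\le c\}.$$

The function $f$ has this form with $\mathbf M=\mathbf X'\mathbf A\mathbf A'\mathbf X$, whose norm is $\|\mathbf A'\mathbf K\mathbf A\|$.

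Theorem 5.5 of [1] is the following assertion. Fix $c$ and $\delta\in(0,1)$, and suppose that $f\in\mathcal F_c$ and that $\|y\phi(\mathbf x)\|\le R$ almost surely. Then, with probability greater than $1-\delta$,

$$\mathbb E_{\mathcal D}[f]\ \ge\ \frac1\ell\operatorname{tr}(\mathbf T'\tilde{\mathbf Y}\mathbf T)-\frac{2c}{\ell}\sqrt{\operatorname{tr}(\hat{\mathbf K})}-3cR^2\sqrt{\frac{\ln(2/\delta)}{2\ell}} . \tag{3}$$

In [1], $R$ is described as the radius of a sphere containing the examples. The proof there needs $f/(cR^2)$ to take values in $[0,1]$, so it uses $R$ as a bound for the distribution, as stated above. Section 4 covers the other reading, in which the sphere need only contain the training examples.

### 2.3 Existing Approaches

The proof in [1] follows the analysis of KPCA in [2]. It combines a uniform deviation theorem [3] with an estimate of the Rademacher complexity of linear classes [4].

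A shorter way to control all linear functions is to bound the distance between the empirical and true second moment matrices. Shawe-Taylor and Cristianini [5] and Zwald and Blanchard [6] do so with McDiarmid's inequality [7]. Rosasco, Belkin, and De Vito [8] use Pinelis's inequality for vector sums [9]. We adopt the same reduction. From [9] we also take the idea of following the hyperbolic cosine of the norm, and the tail bound (7) below is a case of [9, Theorem 3.5].

Our convexity step descends from Hoeffding's chord argument [10]. The statement of Lemma 3.1 is a special case of a recent lemma of Juškevičius and Šileikis [11, Lemma 6], whose proof also bounds the function by an affine one. Earlier, McMahan and Orabona [12] noted in online learning that, for a convex function of the squared norm, the worst increment is parallel to the current sum. Using the squared norm as the variable from the outset is what makes the proof below so short.

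## 3 A Direct Proof of Stability

We first bound the effect of adding one centered term to a sum, and then add the training examples one at a time.

**Lemma 3.1 (One Step).** *Let $\mathbf v$ be a fixed vector in a real separable Hilbert space, and let $\mathbf d$ be a random vector with $\mathbb E[\mathbf d]=\mathbf 0$ and $\|\mathbf d\|\le b$. Then*

$$\mathbb E\cosh\|\mathbf v+\mathbf d\|\le\cosh\|\mathbf v\|\,\cosh b .$$

**Proof.** Put $a=\|\mathbf v\|$ and write $\langle\mathbf v,\mathbf d\rangle=ab\theta$, taking $\theta=0$ if $ab=0$. Then $|\theta|\le1$, $\mathbb E[\theta]=0$, and

$$\|\mathbf v+\mathbf d\|^2\le a^2+2ab\theta+b^2=\frac{1+\theta}{2}(a+b)^2+\frac{1-\theta}{2}(a-b)^2 .$$

The function $\cosh\sqrt u=\sum_{n\ge0}u^n/(2n)!$ is increasing and convex for $u\ge0$, so

$$\cosh\|\mathbf v+\mathbf d\|\le\frac{1+\theta}{2}\cosh(a+b)+\frac{1-\theta}{2}\cosh(a-b).$$

The right side has expectation $\cosh a\cosh b$. □

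**Theorem 3.2.** *Let $\delta\in(0,1)$, and suppose that $\|y\phi(\mathbf x)\|\le R$ almost surely. With probability greater than $1-\delta$, for all $c\ge0$ and all $g\in\mathcal F_c$,*

$$\left|\hat{\mathbb E}[g]-\mathbb E_{\mathcal D}[g]\right|\le2\sqrt2\,cR^2\sqrt{\frac{\ln(2/\delta)}{2\ell}} . \tag{4}$$

*On the same event, (3) holds whenever $f\in\mathcal F_c$.*

**Proof.** The case $R=0$ is trivial. Otherwise, let $\mathbf Z_j=\mathbf Q_j/R^2$ and $\mathbf C=\mathbb E_{\mathcal D}[\mathbf Q]/R^2$. Both have norm at most 1, and $\langle\mathbf Z_j,\mathbf C\rangle\ge0$ by (2). Hence,

$$\|\mathbf Z_j-\mathbf C\|^2\le2 . \tag{5}$$

Let $\mathbf V_j=\sum_{i\le j}(\mathbf Z_i-\mathbf C)$, with $\mathbf V_0=\mathbf 0$, and let $\lambda=\sqrt{\ln(2/\delta)/\ell}$. Holding the first $j-1$ examples fixed, apply Lemma 3.1 to $\mathbf v=\lambda\mathbf V_{j-1}$ and $\mathbf d=\lambda(\mathbf Z_j-\mathbf C)$. Averaging over those examples gives

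$$\mathbb E\cosh\|\lambda\mathbf V_j\|\le\cosh(\sqrt2\lambda)\,\mathbb E\cosh\|\lambda\mathbf V_{j-1}\| . \tag{6}$$

Since $\cosh t\le e^{t^2/2}$ by comparison of power series, we obtain $\mathbb E\cosh\|\lambda\mathbf V_\ell\|\le e^{\ell\lambda^2}$. By Markov's inequality,

$$P\left(\|\mathbf V_\ell\|\ge2\ell\lambda\right)\le\frac{e^{\ell\lambda^2}}{\cosh(2\ell\lambda^2)}<2e^{-\ell\lambda^2}=\delta . \tag{7}$$

Outside this event, every $g=\langle\mathbf M,\mathbf Q\rangle$ with $\|\mathbf M\|\le c$ satisfies

$$\left|\hat{\mathbb E}[g]-\mathbb E_{\mathcal D}[g]\right|=\frac{R^2}{\ell}\left|\langle\mathbf M,\mathbf V_\ell\rangle\right|\le2cR^2\lambda$$

by the Cauchy–Schwarz inequality, which is (4). Taking $g=f$ and using (1) and $2\sqrt2<3$ gives (3). □

This proves the theorem of [1], and does so without using its middle term. The event in (7) involves neither $\mathbf M$ nor $c$. The directions, their number, and the norm bound may therefore all depend on the sample. In particular, one may take $c=\|\mathbf A'\mathbf K\mathbf A\|$.

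The sign in (2) is what makes the constants work. The triangle inequality would only bound $\|\mathbf Z_j-\mathbf C\|$ by 2. That would put 4 in place of $2\sqrt2$ in (4), which is too large to give (3) when the trace is small.

## 4 Using the Sample Radius

In practice one may know only the radius of the training sample, $\hat R=\max_i\|y_i\phi(\mathbf x_i)\|$. Since $f$ is nonnegative, large unseen examples can only add to its expectation, which suggests that $\hat R$ should suffice for a lower bound. (For a single nonnegative variable, lower confidence bounds without a known range are studied in [13].)

To prove this, we shrink each matrix to the largest norm seen before it, so that the amounts removed telescope. This clipping device was introduced by Cutkosky [14] for online learning. We also use the fact that contracting a partial sum between steps does not harm its concentration, which is exploited by other means in [15].

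**Theorem 4.1.** *Let $\delta\in(0,1)$, and let $\mathcal D$ be arbitrary. With probability greater than $1-\delta$, for all $c\ge0$ and all nonnegative $g\in\mathcal F_c$,*

$$\mathbb E_{\mathcal D}[g]\ge\hat{\mathbb E}[g]-\frac{c\hat R^2}{\ell}-2\sqrt2\,c\hat R^2\sqrt{\frac{\ln(2/\delta)}{2\ell}}, \tag{8}$$

*where the left side may be infinite. On the same event, (3) holds with $\hat R$ in place of $R$ whenever $f\in\mathcal F_c$.*

**Proof.** Let $m_0=0$ and $m_j=\max_{i\le j}\|\mathbf Q_i\|$, so that $m_\ell=\hat R^2$. With the convention $0/0=0$, define

$$\mathbf Z_j=\frac{\mathbf Q_j}{m_j},\qquad\mathbf C_j=\mathbb E_{\mathcal D}\left[\frac{\mathbf Q}{\max(m_{j-1},\|\mathbf Q\|)}\right],$$

where the expectation is over a new example, with $m_{j-1}$ held fixed. Thus $\mathbf C_j$ is the mean of $\mathbf Z_j$ given the first $j-1$ examples. Both matrices have norm at most 1 and their inner product is nonnegative by (2), so $\|\mathbf Z_j-\mathbf C_j\|^2\le2$. Set $\mathbf V_0=\mathbf 0$ and

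$$\mathbf V_j=\frac{m_{j-1}}{m_j}\left(\mathbf V_{j-1}+\mathbf Z_j-\mathbf C_j\right).$$

The leading factor lies in $[0,1]$, so Lemma 3.1 again gives (6), and hence (7), with the same $\lambda$. We may therefore work on the event $\|\mathbf V_\ell\|<2\ell\lambda$.

The recursion gives $m_\ell\mathbf V_\ell=\sum_jm_{j-1}(\mathbf Z_j-\mathbf C_j)$. Since $\mathbf Q_j=m_j\mathbf Z_j$,

$$\sum_{j=1}^\ell\mathbf Q_j=\sum_{j=1}^\ell m_{j-1}\mathbf C_j+m_\ell\mathbf V_\ell+\sum_{j=1}^\ell(m_j-m_{j-1})\mathbf Z_j . \tag{9}$$

The last sum has norm at most $m_\ell$. For every nonnegative $g=\langle\mathbf M,\mathbf Q\rangle$ with $\|\mathbf M\|\le c$,

$$\langle\mathbf M,m_{j-1}\mathbf C_j\rangle=\mathbb E_{\mathcal D}\left[\frac{m_{j-1}}{\max(m_{j-1},\|\mathbf Q\|)}\,g\right]\le\mathbb E_{\mathcal D}[g].$$

Taking the inner product of (9) with $\mathbf M$ now yields

$$\ell\,\hat{\mathbb E}[g]\le\ell\,\mathbb E_{\mathcal D}[g]+2\ell\lambda c\hat R^2+c\hat R^2,$$

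which is (8). Finally, $f\ge0$ and $\hat R^4=\max_i\hat{\mathbf K}_{ii}\le\operatorname{tr}(\hat{\mathbf K})$, so (8) and (1) imply (3) with radius $\hat R$. □

With $g=f$ and $c=\|\mathbf A'\mathbf K\mathbf A\|$, every quantity on the right of (8) can be computed from the training set.

## 5 Comparison of the Proofs

We know of no published proof of (3) other than that of [1]. However, once one observes that the trace term is unnecessary, further proofs can be assembled from the work in Section 2.3, using (2) to improve the constants. Table 1 includes these as well.

When its citations are unfolded, each route multiplies one-step exponential moment bounds and applies the Markov and Cauchy–Schwarz inequalities. The table lists what each requires in addition.

**TABLE 1. Further Steps Required by Each Route to (3)**

| Route | Further steps |
|---|---|
| Rademacher theory [1], [3], [4] | McDiarmid's inequality (a Doob martingale and Hoeffding's lemma), applied twice; a union bound; symmetrization with a second sample; an estimate of the Rademacher complexity |
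| Bounded differences [5], [6] | McDiarmid's inequality, applied once; a separate estimate of the expected norm; an inequality merging the two resulting terms |
| Pinelis's inequality [9] | Smoothing of the norm; a second-derivative estimate for its hyperbolic cosine |
| The comparison theorem of [11] | Reduction to the plane (noted there to be optional); reduction from a disc to its boundary; a derivative computation on a semicircle, with a monotonicity lemma |
| Section 3 | The two displayed inequalities in the proof of Lemma 3.1 |

The other tools are more general than ours, and the bounded differences route can be tuned to give a somewhat smaller deviation than (4). The advantage of Section 3 is its economy. It consists of a chord, a product, and Markov's inequality, which are the steps already used to prove Hoeffding's inequality for a single fixed function.

## 6 Conclusions

We have given a self-contained proof of the stability bound of Dhanjal, Gunn, and Shawe-Taylor. It rests on the nonnegativity of the squared kernel and the convexity of $\cosh\sqrt u$. The resulting bound is two-sided, has no Rademacher term, and holds for all norm bounds at once. Combined with clipping, the same lemma shows that the original lower bound remains valid with the radius of the training sample, without any boundedness or moment assumption on the distribution.
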